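# Sharp Hölder exponents for the reversal of second-order conditions in constrained vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the problem $\min_C f(x)$, $g(x)\in-K$, with $C^{1,1}$ data, Ginchev, Guerraggio and Rocca gave Dini-type conditions sufficient for an isolated minimizer of order two. They asked whether their Kuhn-Tucker type constraint qualification makes these conditions necessary. We show that it does not, and determine which Hölder error bounds for the constraint do. We work at points with $g(x^0)=0$, which is no restriction for polyhedral $K$. For $C^{1,1}$ data and any closed convex cone $K\ne\mathbb R^p$ with nonempty interior, the exponents that guarantee the reversal are exactly $\gamma>1/2$ if $K$ is a half-space, $\gamma>2/3$ if $K$ is any other polyhedral cone, and $\gamma=1$ otherwise. If $g$ is $C^{2,\alpha}$, and $K$ has nice tangent cones and contact of order $s>1$ with its tangent rays, then $\gamma>2/(2+\min\{\alpha,1-1/s\})$ suffices. For every $s$ and $\alpha$ this bound is sharp over the class of such cones. In particular, for smooth semidefinite constraints of any order at least $14$ the critical exponent is $4/5$.

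Key words: Vector optimization, $C^{1,1}$ optimization, Isolated minimizers, Hölder error bounds, Semidefinite constraints.

Math. Subject Classification: 90C29, 90C46, 90C22, 49J52.

## 1 Introduction

The subject of this paper is the problem

$$\min\nolimits_C f(x),\qquad g(x)\in-K. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are at least $C^{1,1}$ near a feasible point $x^0$. The cones $C$ and $K$ are closed and convex and have interior points.

Ginchev, Guerraggio, Rocca [5, Theorem 5] give conditions, in terms of the second-order Dini derivative, under which $x^0$ is an isolated minimizer of order two. They prove a converse under a Kuhn-Tucker type constraint qualification $\mathbb Q_{1,1}(x^0)$, but only when $x^0$ is an isolated minimizer for the larger ordering cone $\operatorname{conv}(C,\operatorname{im}f'(x^0))$. In [5, Section 5] they ask whether this enlargement can be omitted.

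Later work on scalar $C^2$ problems obtains matching necessary and sufficient conditions from metric subregularity of the constraint, see Chieu, Hien, Nghia, Tuan [2] and Mohammadi, Mordukhovich, Sarabi [10]. A directional version is used in Gfrerer, Ye, Zhou [4]. Metric subregularity is the case $\gamma=1$ of the error bound

$$\mathbb E_\gamma:\qquad d\big(x,g^{-1}(-K)\big)\le\kappa\,d(g(x),-K)^\gamma\quad\text{for some }\kappa>0\text{ and all }x\text{ near }x^0,$$

where $0<\gamma\le1$. When $g(x^0)=0$, every $\mathbb E_\gamma$ with $\gamma>1/2$ implies $\mathbb Q_{1,1}(x^0)$. These bounds therefore form a scale between the hypothesis proposed in [5] and the one known to work. We locate the point of this scale at which the reversal breaks down.

We assume $g(x^0)=0$ except in Corollary 1. For polyhedral $K$ nothing is lost, since $K$ may be replaced by its tangent cone at $-g(x^0)$ and $g$ by $g-g(x^0)$. At nonzero points of a curved cone the conditions need a curvature term, which is absent from [5], see Kawasaki [7] and Bonnans, Shapiro [1]. No such term occurs at the vertex, so the failures found here have a different cause.

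Section 2 contains the notation and three lemmas. In Section 3 we find the admissible exponents for $C^{1,1}$ data and every cone, and answer the question of [5] in the negative. In Section 4 we show that smoother constraints allow exponents below one for many curved cones. In Section 5 we prove that the resulting bound is sharp and apply it to semidefinite constraints.

## 2 Preliminaries

Norms are Euclidean. We write $M'$ for the positive polar of a cone $M$, and $T_K(z)=\operatorname{cl}(K+\mathbb Rz)$ for the tangent cone of $K$ at $z\in K$. The function $d(\cdot,K)$ is sublinear and does not increase when an element of $K$ is added to its argument.

We take $x^0=0$, $f(0)=0$, $g(0)=0$, and put

$$G=-g,\quad A=G'(0),\quad B=f'(0),\quad F=G^{-1}(K),\quad \rho(x)=d(G(x),K).$$

Then $\mathbb E_\gamma$ reads $d(x,F)\le\kappa\rho(x)^\gamma$, and it implies the bounds with smaller exponents. The origin is an *i-minimizer* (isolated minimizer) of order two if, for some $\mu>0$,

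$$d(f(x),-C)\ge\mu\|x\|^2\quad\text{for all }x\in F\text{ near }0. \tag{2}$$

Let $L>0$ be a Lipschitz constant for $f$, $f'$ and $G'$ near $0$. For $\Phi=f$ or $\Phi=G$, $\|u\|=1$, small $t>0$ and $t\|w\|\le1$, the mean value inequality gives (compare [5, Lemma 1])

$$\|\Phi(tu+t^2w)-\Phi(tu)-t^2\Phi'(0)w\|\le2Lt^3\|w\|. \tag{3}$$

We call $(u,y,q)$ a *critical triple* if $\|u\|=1$, $Bu\in-C$, $Au\in K$, and along some sequence $t_k\to0^+$

$$\frac{f(t_ku)-t_kBu}{t_k^2}\to y,\qquad q^k:=\frac{G(t_ku)-t_kAu}{t_k^2}\to q. \tag{4}$$

Relation (4) says that $(2y,-2q)$ belongs to the second-order Dini derivative $(f(0),g(0))''_u$. With

$$\Delta=\{(\xi,\eta)\in C'\times K'\mid(\xi,\eta)\ne0,\ B^*\xi=A^*\eta\},$$

the sufficient conditions of [5] become

$$\mathbb S:\qquad\text{for each critical triple }(u,y,q)\text{ some }(\xi,\eta)\in\Delta\text{ has }\langle\xi,y\rangle-\langle\eta,q\rangle>0 .$$

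The formulation in [5] also excludes directions with $Bu\in-\operatorname{int}C$ and $Au\in\operatorname{int}K$. Such a direction yields a critical triple and forces $\Delta=\emptyset$, so $\mathbb S$ excludes it too.

By [5, Theorem 5], $\mathbb S$ implies (2). The *reversal* is the opposite implication. The question of [5] is whether (2) and $\mathbb Q_{1,1}(0)$ imply $\mathbb S$.

The qualification $\mathbb Q_{1,1}(0)$ requires, for certain $u$ with $Au\in K$ and certain $t_k\to0^+$, that $t_ku^k\in F$ for some $u^k\to u$ and all large $k$. If $Au\in K$, then $\rho(tu)=O(t^2)$. Hence $\mathbb E_\gamma$ with $\gamma>1/2$ gives $d(tu,F)=o(t)$, which implies $\mathbb Q_{1,1}(0)$.

**Lemma 1** *Condition $\mathbb S$ fails at a critical triple $(u,y,q)$ if and only if for every $\varepsilon>0$ there is $w\in\mathbb R^n$ with*

$$d(Bw+y,-C)\le\varepsilon,\qquad d(Aw+q,K)\le\varepsilon. \tag{5}$$

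**Proof.** The positive polar of the convex cone $M=(C\times K)+\operatorname{im}(B,-A)$ is $\Delta\cup\{0\}$. Thus $\mathbb S$ fails at the triple exactly when $(-y,q)\in M''=\operatorname{cl}M$. This is the stated property. □

**Lemma 2** *Assume (2), and let $(u,y,q)$ be a critical triple with sequence $t_k$. For $w\in\mathbb R^n$ put $\delta(w)=\limsup_k t_k^{-2}d(t_ku+t_k^2w,F)$. Then*

$$\mu\le d(Bw+y,-C)+L\,\delta(w).$$

**Proof.** Suppose $\delta(w)<\infty$, and let $x^k\in F$ be nearest to $t_ku+t_k^2w$. Then $\|x^k\|/t_k\to1$. By (3) and (4), $f(x^k)$ differs from $t_kBu+t_k^2(Bw+y)$ by at most $t_k^2(L\delta(w)+o(1))$. Since $Bu\in-C$, the assertion follows from (2). □

**Lemma 3** *Let $K=\Lambda^{-1}(K_1)$, where $K_1$ is a closed convex cone and $\Lambda$ is a linear map whose image meets $\operatorname{int}K_1$. Then each of (2), $\mathbb E_\gamma$ and $\mathbb S$ holds for the constraint $G(x)\in K$ if and only if it holds for $\Lambda G(x)\in K_1$.*

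**Proof.** Choose $E$ so that the unit ball about $\Lambda E$ lies in $K_1$. Then $z+d(\Lambda z,K_1)E\in K$ for all $z$. Also $d(\Lambda z,K_1)\le\|\Lambda\|d(z,K)$, so the two distances agree up to constant factors. The feasible sets coincide. The quotients (4) are bounded, so the critical triples of the second problem are the triples $(u,y,\Lambda q)$ with $(u,y,q)$ critical for the first. It remains to apply Lemma 1. □

## 3 Reversal for $C^{1,1}$ data

We call $\gamma\in(0,1]$ *admissible* for $K$ if (2) and $\mathbb E_\gamma$ imply $\mathbb S$ for all $n$, $m$, $C$ and all $C^{1,1}$ functions $f$, $g$ with $g(0)=0$.

**Theorem 1 (Admissible exponents)** *Let $K\ne\mathbb R^p$ be a closed convex cone with nonempty interior. Its set of admissible exponents is*

- *$(1/2,1]$ if $K$ is a half-space;*
- *$(2/3,1]$ if $K$ is polyhedral and not a half-space;*
- *$\{1\}$ if $K$ is not polyhedral.*

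**Proof.** We show here that the listed exponents are admissible. Examples 1–3 below exclude the others.

Assume (2) and $\mathbb E_\gamma$, and suppose that $\mathbb S$ fails at $(u,y,q)$. Given $\varepsilon>0$, take $w$ as in (5). It is enough to show that $\delta(w)\le c\varepsilon$ with $c$ independent of $\varepsilon$. Lemma 2 then gives $\mu\le(1+Lc)\varepsilon$ for every $\varepsilon$, a contradiction.

Put $\psi_k(v)=d(t_k^{-1}Au+Av+q^k,K)$. Then $\psi_k(w)\le\varepsilon+o(1)$, and by (3)

$$\big|t_k^{-2}\rho(t_ku+t_k^2v)-\psi_k(v)\big|\le2Lt_k\|v\|\quad\text{if }t_k\|v\|\le1. \tag{6}$$

$1^0$. *Any cone, $\gamma=1$.* Inequality (6) gives $\delta(w)\le\kappa\varepsilon$.

$2^0$. *A polyhedral cone, $\gamma>2/3$.* Write $K=\{z\mid\langle\eta_i,z\rangle\ge0\text{ for all }i\}$ with finitely many unit vectors $\eta_i$. By Hoffman's theorem [6], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. The constant does not depend on the right-hand side.

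For any $v$, consider the following system in $\tilde w$:

$$\langle\eta_i,\,t_k^{-1}Au+A\tilde w+q^k\rangle\ge-\psi_k(v)\quad\text{for all }i.$$

It is satisfied by $v$, and $w$ violates it by at most $\psi_k(w)$. We apply Hoffman's theorem to this system and to the one defining $K$. This gives a constant $H$, depending only on $A$ and $K$, such that for all $k$ and $v$ some $\tilde w$ satisfies

$$\|\tilde w-w\|\le H\psi_k(w),\qquad\psi_k(\tilde w)\le H\psi_k(v). \tag{7}$$

Say that a rate $\sigma\in[0,1]$ is attained if there are $w^k$ with $\|w^k-w\|\le H\psi_k(w)$ and $\psi_k(w^k)=O(t_k^\sigma)$. The rate $0$ is attained by $w^k=w$.

Suppose $\sigma$ is attained. The $w^k$ are bounded, so (6) and $\mathbb E_\gamma$ give feasible points $t_ku+t_k^2v^k$ with

$$\|v^k-w^k\|=O\big(t_k^{\gamma(2+\sigma)-2}\big). \tag{8}$$

In particular $t_k\|v^k\|\to0$. Applying (6) at these feasible points, we get

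$$\psi_k(v^k)\le2Lt_k\|v^k\|=O(t_k^{\sigma'}),\qquad\sigma'=\min\{1,\ \gamma(2+\sigma)-1\}.$$

By (7) with $v=v^k$, the rate $\sigma'$ is attained. Since

$$\gamma(2+\sigma)-1-\sigma\ge3\gamma-2>0,$$

finitely many repetitions reach the rate $1$. For this rate (8) gives $v^k-w^k\to0$. Hence $\delta(w)\le H\varepsilon$.

$3^0$. *A half-space, $\gamma>1/2$.* The constraint is a scalar inequality $\varphi(x)\ge0$, with $\rho=\max\{0,-\varphi\}$. If $\varphi'(0)\ne0$, then $\mathbb E_1$ holds and $1^0$ applies.

Otherwise $M(r):=\max_{\|x\|\le r}\rho(x)\le Lr^2$ for small $r$. Suppose $M(r)>0$, let $x$ be a point where the maximum is attained, and put $\tau=(M(r)/L)^{1/2}\le r$. If $\|h\|\le\tau$ and $\varphi'(x)h\le0$, then

$$\varphi(x+h)\le-M(r)+L\tau^2/2<0.$$

These infeasible points include a ball of radius $\tau/2$ whose centre has norm at most $2r$. Therefore $\tau/2\le\kappa M(2r)^\gamma$, that is,

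$$M(r)\le4L\kappa^2M(2r)^{2\gamma}.$$

As $2\gamma>1$, iteration gives $M(r)=O(r^N)$ for every $N$. Thus $d(x,F)=o(\|x\|^2)$ and $\delta(w)=0$. □

In each of the next three examples $((1,0),0,0)$ is a critical triple, so $\mathbb S$ fails.

**Example 1** Let $C=\mathbb R^2_+$, $K=\mathbb R_+$, $f(x)=(x_2,-x_2)$ and $G(x)=x_2^2-x_1^4$. The feasible set is $\{|x_2|\ge x_1^2\}$ and $d(f(x),-C)=|x_2|$, so (2) holds. At an infeasible point

$$d(x,F)^2\le(x_1^2-|x_2|)^2\le\rho(x),$$

so $\mathbb E_{1/2}$ holds. By Lemma 3, the exponent $1/2$ is admissible for no half-space.

**Example 2** Let $C=\mathbb R_+$, $K=\mathbb R_+^2$, and

$$f(x)=x_2,\qquad G(x)=\big(x_2,\ \|x\|(x_2-x_1^2)\big).$$

The map $G$ is $C^{1,1}$ and $F=\{x_2\ge x_1^2\}$, so (2) holds. To check $\mathbb E_{2/3}$ we may assume $x_2\ge0$, after moving $x$ by at most $\rho(x)$. If $x$ is infeasible, then $\tau=x_1^2-x_2$ lies in $(0,x_1^2]$, and

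$$\rho(x)\ge|x_1|\tau\ge\tau^{3/2}\ge d(x,F)^{3/2}.$$

Now let $K_1$ be a polyhedral cone with nonempty interior which is neither a half-space nor the whole space. Its lineality space has codimension at least two, so some plane through an interior point meets that space only at $0$. The section of $K_1$ by this plane is isomorphic to $\mathbb R^2_+$. By Lemma 3, the exponent $2/3$ is not admissible for $K_1$.

There are also polynomial examples. For an integer $j\ge2$ take $K=\mathbb R^3_+$ and $G(x)=(x_1,x_2,x_1(x_2-x_1^j))$. The same computation gives $\mathbb E_{j/(j+1)}$, and the points $(t,0)$ show that no larger exponent works. For $j=2$ and $f(x)=x_2$ the reversal fails again. For $j\ge3$ Theorem 1 applies, although the constraint is not metrically subregular.

Since $\mathbb E_{2/3}$ implies $\mathbb Q_{1,1}(0)$, Example 2 answers the question of [5] in the negative.

For the remaining cones we need a known characterization of polyhedrality, which goes back to Klee [8]. We include a proof.

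**Lemma 4** *A closed convex cone $K$ is polyhedral if $K+\mathbb RD$ is closed for every $D\in K$.*

**Proof.** We use induction on the dimension, and factor out the lineality space so that $K$ is pointed. Let $0\ne D\in K$ and $T=K+\mathbb RD$. The cone $T$ inherits the hypothesis, because $T+\mathbb RD_1=K+\mathbb R(D+D_1)$ for $D_1\in K$. It contains a line, so it is polyhedral by induction.

Each of the finitely many generators $h$ of $T$ satisfies $D+\tau h\in K$ for small $\tau>0$. Hence $K$ and $T$ coincide near $D$. Points of $K$ near $D$ can then be moved within $K$ in both directions $\pm D$, so no extreme ray other than $\mathbb R_+D$ passes near $D$. By compactness of the unit sphere, $K$ has finitely many extreme rays. □

**Example 3** Let $K$ be any nonpolyhedral closed convex cone with nonempty interior. We construct a linear scalar $f$ and a $C^2$ map $G$ for which (2) and all $\mathbb E_\gamma$, $\gamma<1$, hold while $\mathbb S$ fails. The construction is suggested by the failure of upper semicontinuity of convex functions on nonpolyhedral sets, see Gale, Klee, Rockafellar [3].

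By Lemma 4 there are $D\in K$ and $H\in T_K(D)\setminus(K+\mathbb RD)$. In particular $-D\notin K$. Fix $E\in\operatorname{int}K$ and put

$$\psi(\tau)=\min\{\sigma\mid D+\tau H+\sigma E\in K\}.$$

This function is finite and convex, positive for $\tau>0$, and $o(\tau)$ as $\tau\to0^+$. It is thus linear on no interval $[0,2\tau]$, whence $\psi(\tau)<\psi(2\tau)/2$ for $\tau>0$. Choose a smooth function $\sigma(\tau)$, $\tau>0$, strictly between these two continuous functions. Then $h(\tau)=\tau H+\sigma(\tau)E$ tends to $0$ with $\tau$, and

$$D+h(\tau)\in\operatorname{int}K,\qquad\tfrac12D+h(\tau)\notin K. \tag{9}$$

Next choose a smooth function $\tau(\ell)>0$ tending to $0$ as $\ell\to\infty$ with two properties:

- the first two derivatives of $\ell\mapsto h(\tau(\ell))$ tend to $0$;
- for large $\ell$, the ball of radius $1/\ell$ about $D+h(\tau(\ell))$ lies in $K$.

For this it suffices to pass from $1/j$ to $1/(j+1)$ by a rescaled smooth step on the $j$-th of a sequence of sufficiently long consecutive intervals.

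With $\ell=\log(1/|t|)$, set $z(t)=t^2h(\tau(\ell))$ and $z(0)=0$. Then $z$ is $C^2$ near $0$ and $z'(0)=z''(0)=0$. Define

$$C=\mathbb R_+,\qquad f(t,e)=e,\qquad G(t,e)=eD+z(t).$$

By (9) and $-D\notin K$, points with $e\ge t^2$ are feasible, and feasible points satisfy $e\ge t^2/2$. This gives (2).

Let $e<t^2$ and $\rho=\rho(t,e)$. Since $-D\notin K$, we have $t^2-e=O(\rho+t^2)$. Put $\theta=\min\{1,\rho\ell/t^2\}$, with $\theta=1$ for $t=0$, and $e'=(1-\theta)e+\theta t^2$. The point $(t,e')$ is feasible. This is clear for $\theta=1$. For $\theta<1$ we have

$$G(t,e')=(1-\theta)G(t,e)+\theta G(t,t^2).$$

The first term is within $\rho$ of $K$, and the ball of radius $\rho$ about the second lies in $K$, so the sum lies in $K$. Consequently

$$d((t,e),F)=O(\rho+\theta t^2).$$

For $t\neq0$ and $\gamma<1$ we have $\theta t^2\le\rho^\gamma\ell^\gamma|t|^{2-2\gamma}=O(\rho^\gamma)$. Thus $\mathbb E_\gamma$ holds for all $\gamma<1$, and the proof of Theorem 1 is complete.

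Case $1^0$ is the vector $C^{1,1}$ form of the known reversal under metric subregularity [2, 10]. For scalar nonlinear programs, the exponents $1/2$ and $2/3$ occur in work on lower-order exact penalties. Yang, Meng [15] treat first-order necessary conditions. Meng, Yang [9] treat second-order ones, with $2/3$ arising from a third-order Taylor expansion. For $C^{1,1}$ data there is no such expansion, and the convergence in (4) may be arbitrarily slow. In case $2^0$ the rate comes from the error bound itself. Example 3 shows that for such data no exponent below one works beyond polyhedral cones.

## 4 Reversal for $C^{2,\alpha}$ constraints

A closed convex cone $T$ is called *nice* if every linear functional that is nonnegative on a face of $T$ agrees on that face with an element of $T'$, see Pataki [11]. For $1<s<\infty$ we call $K$ *$s$-regular* if, for each $z\in K$, the cone $T_K(z)$ is nice and

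$$d(z+th,K)=O(t^s)\quad\text{as }t\to0^+,\text{ for each }h\in T_K(z). \tag{10}$$

No uniformity in $z$ or $h$ is required. Polyhedral cones are $s$-regular for all $s$, and products of $s$-regular cones are $s$-regular.

The cone $S^r_+$ of positive semidefinite matrices is $2$-regular. Indeed, its tangent cone at $X$ consists of the matrices $H$ whose compression to $\ker X$ is positive semidefinite. This is the product of a subspace and a semidefinite cone, and is nice. For such $H$, the Schur complement shows that $X+tH+ct^2I\succeq0$ for a suitable $c$ and all small $t>0$.

**Theorem 2 (Reversal for smoother constraints)** *Let $K$ be $s$-regular, let $f$ be $C^{1,1}$, and let $g$ be $C^{2,\alpha}$, $0<\alpha\le1$, with $g(0)=0$. Suppose that $\mathbb E_\gamma$ holds with*

$$\gamma>\frac2{2+\beta},\qquad\beta=\min\Big\{\alpha,\ 1-\frac1s\Big\}. \tag{11}$$

*Then the origin is an i-minimizer of order two if and only if $\mathbb S$ holds.*

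**Proof.** Assume (2), and suppose that $\mathbb S$ fails at $(u,y,q)$. We have $G(x)=Ax+Q(x)+O(\|x\|^{2+\alpha})$ with a quadratic map $Q$, and $q=Q(u)$. Let $Z=A^{-1}(K)$ and $V=\operatorname{span}Z$, and fix $v$ in the relative interior of $Z$. Put

$$T_u=T_K(Au),\qquad W_u=\{w\mid Aw+q\in T_u\},$$
$$T_v=T_K(Av),\qquad W_v=\{w\mid Aw+q\in T_v\}.$$

Since $V=Z-\mathbb R_+v$, we have $T_v+AV=T_v$.

The solutions of (5) may be unbounded as $\varepsilon\to0$. In the first three steps we move them into the affine hull of $W_u$, where a duality argument applies.

$1^0$. *If $Aw\in T_v$, then $w\in V$.*

We first show that, for $w'$ in a fixed bounded set and small $t$,

$$tw'\in F\quad\text{implies}\quad d(w',Z)=O(t^{2\gamma-1}). \tag{12}$$

Feasibility gives $d(Aw',K)=O(t)$, and so $\rho(tw'/2)=O(t^2)$. By $\mathbb E_\gamma$ there is $w''$ with $tw''/2\in F$ and $\|w''-w'\|=O(t^{2\gamma-1})$. We repeat this with $t/2,t/4,\dots$. The displacements are bounded by a geometric series, so for small $t$ all iterates stay within distance one of $w'$ and the constants are uniform. The limit lies in $Z$, which proves (12).

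Now let $Aw\in T_v$, $\tau\to0^+$ and $t=\tau^s$. By (10), $\rho(t(v+\tau w))=O(t^2)$. From $\mathbb E_\gamma$ and (12) we get

$$\tau\,d(w,V)\le d(v+\tau w,Z)=O(\tau^{s(2\gamma-1)}).$$

By (11), $\gamma>2s/(3s-1)$, so $s(2\gamma-1)>s(s+1)/(3s-1)\ge1$. Hence $w\in V$.

$2^0$. *There are $w^j\in W_v$ with*

$$d(Bw^j+y,-C)\to0,\qquad d(Aw^j+q,K)\to0. \tag{13}$$

Lemma 1 gives a sequence satisfying (13). By $1^0$ and compactness of the unit sphere of $V^\perp$, there is $c>0$ with $d(Aw,T_v)\ge c\,d(w,V)$ for all $w$. As $K\subset T_v$, the components of $w^j$ in $V^\perp$ are bounded, and we may assume that they converge. Replacing these components by their limit preserves (13) and puts $w^j$ in $W_v$.

$3^0$. *The set $W_v$ lies in the affine hull of $W_u$.*

Fix $w\in W_v$. For large $R$ put $t_0=R^{-s}$ and

$$x(t,w')=tu+t^2(Rv+w'),\qquad z(t,w')=t^{-1}Au+A(Rv+w')+q.$$

If $0<t\le t_0$, then $tR\le t^{1-1/s}$. For such $t$ and $\|w'-w\|\le1$, the difference $t^{-2}G(x(t,w'))-z(t,w')$ is $O(tR+t^\alpha)$ by Taylor's formula. Hence

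$$\|t^{-2}G(x(t,w'))-z(t,w')\|\le c_1t^\beta \tag{14}$$

with $c_1$ independent of $R$. By (10) at $Av$,

$$d(RAv+Aw+q,K)=O(R^{1-s})=O(t_0^\beta).$$

Thus there is $c_0\ge2c_1$, independent of $R$, such that

$$d(z(t,w'),K)\le c_0t^\beta \tag{15}$$

holds for $(t,w')=(t_0,w)$.

Put $\nu=\gamma(2+\beta)-2>0$. If (15) holds for $(t,w')$, then (14) and $\mathbb E_\gamma$ give $w''$ with

$$x(t,w'')\in F,\qquad\|w''-w'\|\le\kappa(c_0+c_1)^\gamma t^\nu.$$

By (14) again, $d(z(t,w''),K)\le c_1t^\beta$. Since $z(t/2,w'')=z(t,w'')+t^{-1}Au$ and $Au\in K$, inequality (15) holds for $(t/2,w'')$.

We iterate from $(t_0,w)$. The total displacement is $O(t_0^\nu)$, so for large $R$ all iterates stay in the ball where (14) is valid. Their limit $w_R$ tends to $w$ as $R\to\infty$. By (15),

$$A(Rv+w_R)+q\in\operatorname{cl}(K+\mathbb RAu)=T_u,$$

that is, $Rv+w_R\in W_u$. In particular $W_u\ne\emptyset$. Because $W_u+\mathbb R_+v\subset W_u$, the affine hull of $W_u$ is invariant under translations along $v$. It therefore contains $w_R$, and hence $w$.

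$4^0$. *The contradiction.*

Let $w\in W_u$. By (10) at $Au$ and $s-1\ge\beta$,

$$\rho(tu+t^2w)=O(t^{1+s}+t^{2+\alpha})=O(t^{2+\beta}).$$

Thus $\delta(w)=0$. By Lemma 2, the convex set $BW_u+y+C$ has distance at least $\mu$ from the origin. Separation gives a unit vector $\xi\in C'$ with $\langle\xi,Bw+y\rangle\ge\mu$ on $W_u$.

Let $T_0$ be the smallest face of $T_u$ containing the convex set $AW_u+q$. This set meets the relative interior of $T_0$. For $w\in\operatorname{aff}W_u$ we have $Aw+q\in\operatorname{span}T_0$, and $Aw+q\in T_0$ exactly when $w\in W_u$. So Slater's condition holds in $\operatorname{span}T_0$, and Lagrange duality [12] gives $\eta\in T_0'$ with

$$\langle\xi,Bw+y\rangle-\langle\eta,Aw+q\rangle\ge\mu\quad\text{for all }w\in\operatorname{aff}W_u. \tag{16}$$

As $T_u$ is nice, we may take $\eta\in T_u'\subset K'$. By $3^0$, inequality (16) applies to the points $w^j$ of $2^0$. By (13), the upper limit of its left-hand side along $w^j$ is at most $0$, a contradiction. □

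## 5 Sharpness of the exponent

**Theorem 3 (Sharpness)** *For every $s>1$ and $\alpha\in(0,1]$ there is a scalar problem with an $s$-regular cone $K$, a quadratic $f$ and a $C^{2,\alpha}$ map $g$, $g(0)=0$, such that (2) and $\mathbb E_{2/(2+\beta)}$ hold but $\mathbb S$ fails. Here $\beta$ is as in (11). If $\alpha\ge1-1/s$, then $g$ can be taken to be a polynomial map of degree two.*

The construction uses a chain of three-dimensional conic constraints. Such chains are familiar from ill-behaved linear matrix inequalities, see Sturm [14].

**Proof.** $1^0$. *The cone.* For $s\le2$ let $\varphi(\tau)=\tau^s$ on $[0,1]$. For $s>2$ let $\varphi$ be the piecewise linear interpolant of $\tau^s$ at $0$ and the points $2^{-j}$, $j\ge0$. In both cases $\varphi$ is convex and Lipschitz, and $\tau^s\le\varphi(\tau)\le(2\tau)^s$.

The function $\pi(a,b)=a\varphi(b/a)$, with $\pi(0,0)=0$, is convex and Lipschitz on $\{0\le b\le a\}$. Put

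$$P=\{(a,b,h)\mid0\le b\le a,\ h\ge\pi(a,b)\},\qquad\lambda=1-1/s.$$

Then

$$b\le h^{1/s}a^\lambda\ \text{ on }P,\qquad\lim_{a\to\infty}\pi(a,b)=0\ \text{ for fixed }b\ge0. \tag{17}$$

We check that $P$ is $s$-regular. Property (10) is trivial at the origin, and $P$ is locally polyhedral at $(0,0,h)$, $h>0$. At points with $a>0$, central projection onto the plane $a=1$ reduces (10) to the same property of the epigraph of $\varphi$. For $s\le2$ it holds because $\varphi'$ is Hölder of order $s-1$. For $s>2$ the epigraph is locally polyhedral except at the origin, where $\varphi(\tau)=O(\tau^s)$.

The tangent cones of $P$ at nonzero points lie in $\mathbb R^3$ and contain a line, so they are polyhedral and hence nice. It remains to show that $P$ is nice. Since $P$ is pointed, only its two-dimensional faces need checking. Each edge of such a face is a corner of $P$, that is, it lies in a second supporting plane. So $P'$ contains functionals that vanish on either edge and are positive on the other. Their restrictions generate all nonnegative functionals on the face.

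$2^0$. *The problem.* The variables are $x=(t,b,e,a_0,\dots,a_k)$. We choose a function $h$ and an integer $k\ge1$ as follows:

- (I) if $\alpha\ge\lambda$, let $h(x)=ta_k$ and $\lambda^k<1/s$;
- (II) if $\alpha<\lambda$, let $h(x)=|t|^{2+\alpha}$ and $\lambda^k<\alpha/s$.

Let $C=\mathbb R_+$, $K=P^{k+1}\times\mathbb R_+^2$, and

$$f(x)=e+a_0^2+\tfrac12t^2-b,$$

$$G(x)=\big((a_0,a_1,e),\dots,(a_{k-1},a_k,e),\ (a_k,b,h(x)),\ t,\ t^2-b\big).$$

$3^0$. *Condition (2) holds.* A feasible point satisfies $e\ge0$ and $0\le b\le a_k\le\dots\le a_0$. With $N=e+a_0^2+t^2$ we therefore have $\|x\|^2=O(N)$ near $0$. Induction on $j$, using (17), gives $a_j\le N^{1-\lambda^j/2}$. Applying (17) once more, we get

$$b\le N^{1+(1/s-\lambda^k)/2}\ \text{ in case (I)},\qquad b\le N^{1+(\alpha/s-\lambda^{k+1})/2}\ \text{ in case (II)}.$$

Thus $b=o(N)$, and $f(x)\ge N/4$ for feasible $x$ near $0$.

$4^0$. *Condition $\mathbb S$ fails.* Let $u$ be the unit vector of the $t$-axis. It gives a critical triple with $y=1/2$ and $q=(0,\dots,0,1)$. For $w=(0,1,0,a_0,\dots,a_k)$ we have $Bw+y=-1/2$ and

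$$Aw+q=\big((a_0,a_1,0),\dots,(a_{k-1},a_k,0),\ (a_k,1,0),\ 0,\ 0\big).$$

By (17), choosing $a_k,a_{k-1},\dots,a_0$ successively large makes $d(Aw+q,K)$ arbitrarily small. Lemma 1 applies.

$5^0$. *The error bound holds.* Let $x$ be near $0$ and $\rho=\rho(x)$. By changes of size $O(\rho)$ we can arrange, in this order, that

- $t\ge0$ and $0\le a_k\le\dots\le a_0$;
- $0\le b\le\min\{a_k,t^2\}$;
- $e\ge\pi(a_{j-1},a_j)$ for $j=1,\dots,k$.

Since $G$ and $\pi$ are Lipschitz, the new point satisfies $\pi(a_k,b)\le h+O(\rho)$, and all the other constraints hold.

If $\pi(a_k,b)\le h$, the point is feasible. Otherwise $b$, $t$, $a_k$ and $h$ are positive. Let $b'\in(0,b)$ solve $\pi(a_k,b')=h$. Replacing $b$ by $b'$ gives a feasible point. By convexity and $\pi(a_k,0)=0$,

$$\frac h{b'}(b-b')\le\pi(a_k,b)-h=O(\rho).$$

In case (I), inequality (17) gives $b'\le t^{1/s}a_k$, so $h/b'\ge t^\lambda$. In case (II), $b'\le t^2$ gives $h/b'\ge t^\alpha$. So $h/b'\ge t^\beta$ in both cases. As $b-b'\le t^2$, we obtain

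$$(b-b')^{1+\beta/2}\le t^\beta(b-b')=O(\rho).$$

This proves $\mathbb E_{2/(2+\beta)}$. □

We finish with semidefinite constraints. Here the reference point may be any boundary point, provided that the curvature term of Shapiro [13] is included. We write $X^\dagger$ for the pseudoinverse of $X$.

**Corollary 1 (Semidefinite constraints)** *Let $K=S_+^r$, let $f$ be $C^{1,1}$ and $g$ be $C^{2,1/2}$, and let $X=-g(x^0)$ be a boundary point of $K$. Suppose that $\mathbb E_\gamma$ holds with $\gamma>4/5$. Then $x^0$ is an i-minimizer of order two if and only if the following condition holds.*

*For each $u\ne0$ with $f'(x^0)u\in-C$ and $U:=g'(x^0)u\in-T_K(X)$, and each $y^0$ in the Dini derivative $f''_u(x^0)$, there is $(\xi,\eta)\in C'\times S^r_+$ such that*

$$\langle\eta,X\rangle=0,\qquad f'(x^0)^*\xi+g'(x^0)^*\eta=0,$$

$$\langle\xi,y^0\rangle+\langle\eta,\ g''(x^0)(u,u)+2UX^\dagger U\rangle>0.$$

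*For every $r\ge14$ this equivalence fails for $\gamma=4/5$, even for scalar problems with $X=0$ and polynomial data of degree two.*

**Proof.** Write $G=-g$ in blocks according to the range and the kernel of $X$. Near $x^0$ the constraint is equivalent to

$$\hat G:=G_{22}-G_{21}G_{11}^{-1}G_{12}\succeq0.$$

The map $\hat G$ is $C^{2,1/2}$ and vanishes at $x^0$. If $\hat G(x)+\sigma I\succeq0$, then $G(x)+\operatorname{diag}(0,\sigma I)\succeq0$. Hence $\hat G$ inherits $\mathbb E_\gamma$. At $x^0$ we have

$$\hat G'u=-U_{22},\qquad\hat G''(u,u)=-\big(g''(u,u)+2UX^\dagger U\big)_{22}.$$

The matrices $\eta\succeq0$ with $\langle\eta,X\rangle=0$ are those supported on the second block. So the stated condition is $\mathbb S$ for the reduced problem, and Theorem 2 applies with $s=2$ and $\beta=1/2$.

For the last assertion take $s=2$ and $k=2$ in case (I) of Theorem 3. The cone $P$ is described by

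$$\begin{pmatrix}a&b\\ b&h\end{pmatrix}\succeq0,\qquad b\ge0,\qquad a-b\ge0.$$

Thus $P^3\times\mathbb R^2_+$ is the inverse image of $S_+^{14}$ under a block diagonal linear map whose image contains a positive definite matrix. Repeating a scalar block gives any larger order. Lemma 3 transfers the example. □

By Lemma 3 and the arrow matrix representation, $\gamma>4/5$ also suffices for $C^{2,1/2}$ constraints at the vertex of any product of second-order cones.

The value $4/5$ does not grow with the order of the matrices, although the Hölder exponents of linear matrix inequalities can decay exponentially with that order [14]. It does depend on smoothness: by Example 3, for $C^2$ data no exponent below one suffices even for $S^2_+$. Unlike Theorem 1, Theorem 3 concerns a class of cones and not each of its members. In particular, we have not determined the critical exponent for smooth data and $S^r_+$ with $2\le r\le13$.

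## References

[1] J. F. Bonnans, A. Shapiro: *Perturbation analysis of optimization problems.* Springer, New York, 2000.

[2] N. H. Chieu, L. V. Hien, T. T. A. Nghia, H. A. Tuan: *Second order optimality conditions for strong local minimizers via subgradient graphical derivative.* arXiv:1903.05746, 2019.

[3] D. Gale, V. Klee, R. T. Rockafellar: *Convex functions on convex polytopes.* Proc. Amer. Math. Soc. 19 (1968), 867–873.

[4] H. Gfrerer, J. J. Ye, J. Zhou: *Second-order optimality conditions for non-convex set-constrained optimization problems.* arXiv:1911.04076, 2019.

[5] I. Ginchev, A. Guerraggio, M. Rocca: *Second-order conditions in $C^{1,1}$ constrained vector optimization.* Working paper 2004/17, Facoltà di Economia, Università dell'Insubria, 2004; Math. Program. 104 (2005), 389–405. We follow the numbering of the working paper.

[6] A. J. Hoffman: *On approximate solutions of systems of linear inequalities.* J. Res. Nat. Bur. Standards 49 (1952), 263–265.

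[7] H. Kawasaki: *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems.* Math. Program. 41 (1988), 73–96.

[8] V. Klee: *Some characterizations of convex polyhedra.* Acta Math. 102 (1959), 79–107.

[9] K. W. Meng, X. Q. Yang: *First- and second-order necessary conditions via exact penalty functions.* J. Optim. Theory Appl. 165 (2015), 720–752.

[10] A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi: *Parabolic regularity in geometric variational analysis.* Trans. Amer. Math. Soc. 374 (2021), 1711–1763.

[11] G. Pataki: *On the connection of facially exposed and nice cones.* J. Math. Anal. Appl. 400 (2013), 211–221.

[12] R. T. Rockafellar: *Convex analysis.* Princeton University Press, Princeton, 1970.

[13] A. Shapiro: *First and second order analysis of nonlinear semidefinite programs.* Math. Program. 77 (1997), 301–320.

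[14] J. F. Sturm: *Error bounds for linear matrix inequalities.* SIAM J. Optim. 10 (2000), 1228–1248.

[15] X. Q. Yang, Z. Q. Meng: *Lagrange multipliers and calmness conditions of order $p$.* Math. Oper. Res. 32 (2007), 95–101.
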